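# Autonomous Exploration Without Incremental Reachability

Claude

*Autonomous unpublished manuscript*

## Abstract

Lim and Auer (2012) asked how much exploration it takes to learn to reach every state within $L$ expected steps of the start of an unknown, possibly infinite Markov Decision Process (MDP). They found two obstacles, and the theory for infinite MDPs has since been confined to incrementally reachable states. We remove this restriction. We define the capacity $C$ of an MDP, a fractional count of the disjoint sets of states into which an agent can steer. With $A$ actions and relative accuracy $\varepsilon$, our algorithm uses $\tilde O(mALC/\varepsilon^2)$ steps to learn every goal, a state or a set of states, that some policy on $m$ states reaches in $L$ steps. This bound is minimax optimal up to logarithms. Capacity also gives a lower bound on every individual MDP. Up to an explicit slack in the radius, the algorithm is therefore instance optimal, within a factor independent of the transition function.

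**Keywords:** autonomous exploration, reinforcement learning, infinite state spaces, instance optimality

## 1. Introduction

Lim and Auer (2012) proposed to judge an intrinsically motivated agent by how quickly it learns to reach the states near its starting point. They showed that the number of these states does not control the cost of learning them. Their algorithm therefore treats only states that can be mastered one at a time, each through states mastered before. Later work sharpened the bounds for this incremental problem (Tarbouriech et al., 2020; Cai et al., 2022; Chen et al., 2023). The unrestricted problem has been solved for finite MDPs, at a cost proportional to the size of the whole state space (Tarbouriech et al., 2022).

Incrementality is a severe restriction in a noisy world. One unavoidable transition with more than $L$ equally likely results hides everything behind it. We show that without incrementality the cost is governed by two quantities: the size of the policies to be learned, and the number of different outcomes the agent can bring about. They account for the two counterexamples of Lim and Auer, and there is no third obstacle. Our results concern exploration steps; the algorithm is not computationally efficient.

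## 2. Problem Definition

An MDP $\mathcal M$ has a countable state space $\mathcal S$, a set of $A\ge2$ actions, an unknown transition function $P$, and a starting state $s_0$. One action, RESET, leads from every state to $s_0$. The learner follows a single trajectory. It recognizes states it has seen, but it is not told the state space.

A *goal* is a set $G\subseteq\mathcal S$, and $\tau(G|\pi)$ is the expected number of steps that a possibly non-stationary policy $\pi$ takes from $s_0$ to $G$. A policy is *on* $X$ if it plays RESET outside $X$. Let $\mathcal S_L$ be the set of states that some policy reaches in at most $L$ expected steps. Lim and Auer also study two subsets of $\mathcal S_L$. The set $\mathcal S_L^\circ$ is the largest one whose states are reachable in $L$ steps by policies on that set. The incremental set $\mathcal S_L^\to$ is built from $\{s_0\}$ by repeatedly adding a state reachable in $L$ steps by a policy on the current set.

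**Definition 1 (Reachability)** *A goal $G$ is $(L,m)$-reachable if there are a set $X$ with $|X\cup G|\le m$ and a policy $\pi$ on $X$ with $\tau(G|\pi)\le L$.*

The number $m$ measures how much must be memorized for one goal. Nothing is assumed about the reachability of the states in $X$. All states of $\mathcal S_L^\circ$, and hence of $\mathcal S_L^\to$, are $(L,|\mathcal S_L^\circ|)$-reachable. Corollary 9 will cover all of $\mathcal S_L$.

A *table* $\pi$ assigns a non-RESET action to each state of a finite domain $X$. Given a time-out $h\le\infty$, an *episode* starts in $s_0$ and follows $\pi$ until it is outside $X$ or has taken $h$ actions. It *ends in* its current state and then plays RESET. Repeating episodes turns the table into a policy.

Let $d(\pi)$ be the expected duration of an episode, including the RESET. For $G$ disjoint from $X$, let $p_\pi(G)$ be the probability of ending in $G$. By Wald's identity, the *rate* of $G$ satisfies

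$$\rho_\pi(G):=\frac{p_\pi(G)}{d(\pi)}=\frac1{1+\tau(G|\pi)} .$$

A *task* is a pair $(\pi,G)$ with $X\cap G=\emptyset$ and $|X\cup G|\le m$. Both $X$ and $G$ may be empty.

**Definition 2 (Capacity)** *Let $0<\theta\le1$. A set $B$ is an $(L,m,\theta)$-outcome if, for some task $(\pi,G)$ with $G\supseteq B$ and some time-out,*

$$\rho_\pi(G)\ge\frac1{L+1}\qquad\text{and}\qquad\rho_\pi(B)\ge\theta\,\rho_\pi(G).$$

*The capacity $C(L,m,\theta)$ is the supremum of $k/r$ over all lists of $k$ outcomes, repetitions allowed, in which each state occurs at most $r$ times. We write $C(L,m)=C(L,m,1)$.*

Thus $C(L,m)$ is the fractional packing number of the reachable goals. For $\theta<1$ we also count parts of a goal that receive a share $\theta$ of the arrivals.

**Proposition 3** *Every MDP satisfies $C(L,m,\theta)\le C\big(\frac{L+1}\theta-1,m\big)$ and $C(L,m)\le(4L+2)A^{2L}$. In a deterministic MDP, $C(L,m,\theta)=|\mathcal S_L|$ whenever $m\ge L+1$.*

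**Remark 4** *The two counterexamples of Lim and Auer are hard for different reasons. The MDP of their Proposition 2 has capacity $O(L^2/\theta)$ but requires an arbitrarily large $m$. In their Proposition 4, $m=4L^2$ suffices, but the nodes on one level of the tree are $\Omega(2^L/L^2)$ disjoint reachable goals.*

### 2.1. Negative Results

Our first lower bound holds on every MDP, even for a learner designed with that MDP in mind. Say that a learner *finds* the $(L,m)$-reachable states if, in every MDP, it visits each such state before stopping with probability at least $3/4$.

**Proposition 5** *Suppose a learner finds the $(L+1,m+1)$-reachable states. If on some MDP it stops within $T$ steps with probability at least $3/4$, then on that MDP*

$$T\ge\tfrac12(A-1)\,C(L,m).$$

In the worst case, capacity and policy size multiply. We say that a problem *needs* $T$ steps on a family of MDPs if no learner solves it in fewer steps with probability $3/4$ on every member.

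**Proposition 6** *There is an absolute constant $c>0$ with the following property. Let $A\ge3$ and $0<\varepsilon\le1/100$, let $k\ge1/\varepsilon$ be a power of two, and let $L,m\ge c^{-1}\log(kA)$. There is a family of MDPs such that*

- *every member has $C(2L,m,\varepsilon)\le k/c$,*
- *learning policies with $\tau(G|\pi_G)\le(1+10\varepsilon)L$ for all $(L,m)$-reachable goals needs $c\,mALk/\varepsilon^2$ steps.*

*For $\varepsilon=1/100$ such a family exists even if only single states are goals.*

A learner that ignores branches of probability below $\theta$ should expect its routes to be longer by a factor $1/(1-\theta)$. No better factor is possible.

**Proposition 7** *Let $0<\theta<1$ and $1\le\alpha<1/(1-\theta)$. For some $\varepsilon>0$ and all large integers $L$, there is a family of MDPs with $A=3$ and $C((1+\varepsilon)L,L,\theta)\le2$ on which learning $\alpha L$-step policies for the $(L,L)$-reachable states needs $2^{\Omega(\sqrt L)}$ steps.*

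### 2.2. Positive Results

The main result matches these lower bounds. The algorithm is described in Section 3.

**Theorem 8** *Run ReplayExplore in any MDP with inputs $L\ge1$, $m\ge1$, $\delta\in(0,1)$, and $\theta,\varepsilon>0$ with $\theta+\varepsilon<1$. Let $C=C((1+\varepsilon)L,m,\theta)$. With probability at least $1-\delta$, the algorithm*

- *stops after $O\Big(\dfrac{mALC}{\varepsilon^2}\log^4\dfrac{mAL}{\varepsilon\delta}\Big)$ exploration steps,*
- *has visited every $(L,m)$-reachable goal,*
- *and provides, simultaneously for all such goals $G$, policies with $\tau(G|\pi_G)+1\le\dfrac{L+1}{1-\theta-\varepsilon}$.*

The bound has no lower-order terms and no dependence on the size of the state space. For $\theta=\varepsilon\le1/4$ the policies satisfy $\tau(G|\pi_G)\le(1+8\varepsilon)L$. By Proposition 6 the bound is then optimal in all five parameters, up to logarithms.

Doubling $m$ gives a bound for the original problem of Lim and Auer.

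**Corollary 9** *Let $\varepsilon\le1/4$, and let $m^*$ be the least $m$ for which all states of $\mathcal S_L$ are $((1+\varepsilon)L,m)$-reachable. This number is finite in every MDP. Run ReplayExplore with radius $(1+\varepsilon)L$, $\theta=\varepsilon$, $m=2^j$ and confidence parameter $\delta/(2(j+1)^2)$, for $j=0,1,\dots$. With probability at least $1-\delta$, after*

$$\tilde O\Big(\frac{m^*AL}{\varepsilon^2}\,C\big((1+\varepsilon)^2L,\,2m^*,\,\varepsilon\big)\Big)$$

*steps and at all later times, the latest output satisfies $\tau(s|\pi_s)\le(1+10\varepsilon)L$ for every $s\in\mathcal S_L$.*

Combining Theorem 8 with Propositions 3 and 5 immediately gives a comparison with every other learner.

**Corollary 10** *Let $R=((1+\varepsilon)L+1)/\theta$. Suppose some learner finds the $(R,m+1)$-reachable states, and stops on $\mathcal M$ within $T$ steps with probability at least $3/4$. Then with probability at least $1-\delta$, ReplayExplore stops on $\mathcal M$ within*

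$$O\Big(\frac{mL}{\varepsilon^2}\log^4\frac{mAL}{\varepsilon\delta}\Big)\cdot T$$

*steps.*

For $\theta=1/2$, the algorithm learns routes of length about $2L$ and competes with learners of radius about $2L$. For $\theta=1-2\varepsilon$, it still visits every $(L,m)$-reachable goal and competes with learners of radius $(1+O(\varepsilon))(L+1)$.

The remaining proofs for this section are in Appendix A.

## 3. Algorithm ReplayExplore

The algorithm, shown in Figure 1, keeps a *log* for each state-action pair: the list of next states observed there, in order. It evaluates tables by simulating them on the logs. It acts in the MDP only when the logs leave some task undecided. From now on, episodes and rates use the time-out $h$ of Figure 1 unless stated otherwise.

> **Input:** $s_0$, the action set, $L$, $m$, $\theta$, $\varepsilon$, $\delta$.
>
> **Output:** A table $\pi_G$ for any requested goal $G$ with $|G|\le m$.
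>
> 1. Set $\eta=\varepsilon/120$, $\rho^*=1/(L+1)$ and $h=\lceil2L+2\rceil\lceil\log_2(1/\eta)\rceil$. Let $t$ be the least positive integer with $t\ge(h+1)x/\eta^2$, where $x=5m\ln(At/\delta)$. Set $t'=\lceil300(1+h\rho^*)t\rceil$.
> 2. While some task $(\pi,G)$ made of visited states is not settled, play a round:
>    - execute $\pi$ for $t'$ steps as in Section 3.3, and then RESET;
>    - append all observed transitions to the logs.
> 3. Given $G$, consider the tasks $(\sigma,G)$ whose table has only visited states and a clean replay. Let $\pi_G$ be a table among these that maximizes $\hat\rho_\sigma(G)$.

Figure 1: Algorithm ReplayExplore

### 3.1. Replay

The *replay* of a table $\sigma$ simulates successive episodes. The $j$-th time it must act in $s$, counting across episodes, it reads the next state from entry $j$ of the log of $(s,\sigma(s))$. If that entry does not exist, the episode *stalls* and is dropped. Every replay starts at the beginning of the logs.

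A completed episode is charged its duration, and a stalled one is charged $h+1$. The replay stops after the first episode that brings the total charge to at least $t$. It is *clean* if at most $x/\eta$ episodes stall. Let $\hat\rho_\sigma(G)$ be the number of completed episodes ending in $G$, divided by $t$.

### 3.2. Settled Tasks

For $B\subseteq X$, let $\pi\setminus B$ be the table $\pi$ with the states of $B$ removed. A task $(\pi,G)$ is *settled* if there is a set $B\subseteq X$ such that $\sigma=\pi\setminus B$ has a clean replay and

$$\hat\rho_\sigma(G\cup B)<(1-8\eta)\rho^*\qquad\text{or}\qquad\hat\rho_\sigma(B)\le(\theta+\varepsilon/2)\,\hat\rho_\sigma(G\cup B).\tag{1}$$

One should think of $B$ as the states where data are lacking. The first condition says that the table is too slow even if reaching $B$ counts as success. The second says that little is lost by giving up at $B$.

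A replay meets only visited states. Removing unvisited states from a task therefore changes none of its replays, and when the algorithm stops, *all* tasks are settled.

### 3.3. Exploration Rounds

A round executes episodes of $\pi$ with a random time-out. After each action, the episode is abandoned with probability $1/h$. The learner plays RESET when it abandons an episode or is outside the domain of $\pi$.

## 4. Analysis of Algorithm ReplayExplore and Proof of Theorem 8

The usual analysis counts how often the number of samples of a state-action pair can double, and multiplies by the number of pairs. Here that number is unbounded. We show instead that the states whose logs double in a round *together form an outcome*. Capacity then bounds the number of rounds.

Three preparatory lemmas are sketched here and proved in Appendix B.

### 4.1. Tables Suffice

**Lemma 11** *If $G$ is $(L,m)$-reachable, then some task $(\pi,G)$ has $\rho_\pi(G)\ge(1-\eta)\rho^*$.*

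**Proof Sketch** An optimal policy on a finite set is a table. Because of RESET, its expected remaining time never exceeds $L+1$. Its hitting time thus has an exponential tail, and the time-out costs little. ■

### 4.2. Accuracy of Replays

Many states of a table may have only a few samples, so we cannot control their logs one by one. We use a weighted sum instead.

Let $\sigma$ be a table with domain $X$, let $O\subseteq X$, and put $\gamma=1-1/h$. Let $T_O$ be the number of steps that $\sigma$, without time-out, takes to reach $O$. It is infinite if the process is outside $X$ first. The *potential* and *weights* of $(\sigma,O)$ are

$$V(s)=\mathrm E_s\big[\gamma^{T_O}\big],\qquad w(s)=V(s)-\gamma\sum_{s'}P(s'|s,\sigma(s))V(s')\quad(s\in X).$$

We set $w=0$ outside $X$. Then $V=1$ on $O$, $V=0$ outside $X$, $0\le w\le1$, and $w=0$ outside $O$. These weights are the escape probabilities of classical potential theory.

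**Lemma 12** *With probability at least $1-\delta/2$, the following holds at all times and for all tasks $(\sigma,G)$. Suppose the replay of $\sigma$ has $K$ episodes, of which $z$ stall. Let $O$ be the set of states where stalls occur, and let $n_s$ be the length of the log of $(s,\sigma(s))$. Then:*

1. *$K\,d(\sigma)\le2t$.*
2. *If the replay is clean, then $|\hat\rho_\sigma(G)-\rho_\sigma(G)|\le7\eta\max\{\rho_\sigma(G),\rho^*\}$.*
3. *For some subtable $\bar\sigma$ of $\sigma$ whose domain contains $O$, the potential and weights of $(\bar\sigma,O)$ satisfy*
$$z+\sum_{s\in O}n_sw(s)\le8KV(s_0)+16x .$$

**Proof Sketch** Apart from stalls, a replay consists of independent episodes. Each episode starts with potential $V(s_0)$, and both stalls and visits to $O$ use up potential. There are infinitely many tasks, but the relevant states of each can be named by at most $m$ pointers. A union bound over these descriptions suffices. ■

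### 4.3. Samples Collected in a Round

Consider a round with table $\pi$. Let $v_s$ be the number of times it executes $(s,\pi(s))$, and let $K'=\lfloor t'/(8d(\pi))\rfloor$. Call the round *regular* if, for every subtable $\bar\sigma$ of $\pi$ and every subset $O$ of its domain, the potential and weights of $(\bar\sigma,O)$ satisfy

$$\sum_{s\in O}v_sw(s)\ge\tfrac12K'V(s_0)-x.\tag{2}$$

**Lemma 13** *Given the past, each round is regular with probability at least $3/4$.*

**Proof Sketch** The round probably completes $K'$ episodes. Each must lose all of its initial potential, and in expectation potential is lost only in $O$. ■

### 4.4. Every Regular Round Yields an Outcome

**Lemma 14** *Assume the event of Lemma 12. Consider a regular round for the task $(\pi,G)$, and let $n_s$ be the log lengths before the round. Then*

$$B=\{s\in X:v_s>n_s\}$$

*is a $((1+\varepsilon)L,m,\theta)$-outcome.*

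**Proof** Let $\sigma=\pi\setminus B$. If $\rho_\sigma(B)\ge\rho^*$, the task $(\sigma,B)$ proves the claim. So assume $\rho_\sigma(B)<\rho^*$.

We first show that the replay of $\sigma$ was already clean before the round. An episode of $\pi$ outlasts the corresponding episode of $\sigma$ only if the latter ends in $B$. Hence

$$d(\pi)\le d(\sigma)+h\,p_\sigma(B)\le(1+h\rho^*)\,d(\sigma).$$

By the choice of $t'$ and part 1 of Lemma 12, this gives $K'\ge32t/d(\sigma)\ge16K$.

Take $\bar\sigma$ and $O$ from part 3 of that lemma. Since $O$ is disjoint from $B$, we have $v_s\le n_s$ on $O$. Subtracting (2) from the inequality of part 3 yields

$$z\le(8K-K'/2)V(s_0)+17x\le17x\le x/\eta .$$

So the replay was clean. As the task was not settled, both conditions in (1) fail for $B$.

Put $a=\rho_\sigma(G\cup B)$. By part 2 of Lemma 12, the failure of the first condition implies $a\ge(1-15\eta)\rho^*=(1-\varepsilon/8)\rho^*$. Therefore $1/a-1\le(1+\varepsilon)L$. It also follows that the estimates for $B$ and for $G\cup B$ each have error at most $8\eta a$. The failure of the second condition now gives

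$$\rho_\sigma(B)\ge(\theta+\varepsilon/2)(1-8\eta)a-8\eta a\ge\theta a .$$

Thus the task $(\sigma,G\cup B)$ shows that $B$ is an outcome. ■

### 4.5. Proof of Theorem 8

**Proof** We first bound the number of rounds. If $s$ belongs to the set $B$ of a round, one of its logs grows from some length $n<t'$ to at least $2n+1$. So each state belongs to at most $r=(A-1)(1+\log_2t')$ of these sets. On the event of Lemma 12, Lemma 14 and Definition 2 allow at most $rC$ regular rounds.

Let $k=\lceil2rC+8\ln(2/\delta)\rceil$. By Lemma 13 and the Azuma–Hoeffding inequality, the probability that $k$ rounds are played and at most half of them are regular is at most $e^{-k/8}\le\delta/2$. Hence, with probability at least $1-\delta$, the event of Lemma 12 holds and fewer than $k$ rounds are played. With $\iota=\log\frac{mAL}{\varepsilon\delta}$, we have $k=O(AC\iota)$ and $t'+1=O(mL\iota^3/\varepsilon^2)$. This proves the bound on the number of steps.

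Now let $G$ be $(L,m)$-reachable, and take $\pi$ from Lemma 11. At termination, $(\pi,G)$ is settled by some set $B$. Let $\sigma=\pi\setminus B$. An episode of $\sigma$ is no longer than the corresponding episode of $\pi$, and it ends in $G\cup B$ whenever the latter ends in $G$. Thus $\rho_\sigma(G\cup B)\ge(1-\eta)\rho^*$.

Lemma 12 then gives $\hat\rho_\sigma(G\cup B)\ge(1-8\eta)\rho^*$. So the second condition of (1) must hold, and

$$\hat\rho_\sigma(G)\ge(1-\theta-\varepsilon/2-8\eta)\rho^*>0 .$$

In particular, $G$ has been visited. The restriction of $\sigma$ to visited states is a candidate in Step 3, so $\pi_G$ has a clean replay with an estimate at least this large. A last application of Lemma 12 gives

$$\rho_{\pi_G}(G)\ge(1-\theta-\varepsilon/2-15\eta)\rho^*\ge\frac{1-\theta-\varepsilon}{L+1}.$$

■

### 4.6. Discussion

For the incremental problem, the best published bounds have leading terms $LA|\mathcal S^\to_{2L}|/\varepsilon^2$ (Cai et al., 2022) and $LA\Gamma|\mathcal S^\to_{(1+\varepsilon)L}|/\varepsilon^2$, where $\Gamma$ is a branching factor (Chen et al., 2023). These can be smaller than our bound, since they concern fewer goals.

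Incremental algorithms can be applied to $(L,m)$-reachable states by inflating the radius to about $R=mL/\varepsilon$, because restricting a table to $\mathcal S_R^\to$ loses rate at most $m/R$. This can be exponentially wasteful. In the MDP of Appendix A.4 with $q=\varepsilon/2$, the inflated ball has $2^{\Omega(\sqrt L)}$ states, while $C((1+\varepsilon)L,m,\varepsilon)\le2$. The same example separates capacity from the number of possibly visited states used by Chen et al. (2024), and from coverability (Xie et al., 2023).

Several ideas come from earlier work. Replaying logs without replacement appears in Mandel et al. (2016). The closest algorithm is the trajectory synthesis of Wang et al. (2020), which runs a policy when its replay fails too often, at a cost polynomial in the total number of states. The union bound in Lemma 12 is a sample compression argument (Littlestone and Warmuth, 1986). The perturbed uniform distributions in Proposition 6 follow Jin et al. (2020). Capacity is akin to empowerment (Klyubin et al., 2005) and to the fractional form of block sensitivity (Nisan, 1991; Aaronson, 2008). The product $mC$ parallels the bound on decision tree depth by certificate size times block sensitivity (Beals et al., 2001).

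Two questions remain. Our algorithm searches over all tasks, which takes time exponential in $m$, and we do not know whether a bound polynomial in capacity can be achieved in polynomial time. Also, when all goals are single states, Proposition 6 establishes optimality only for constant accuracy.

## Appendix A. Proofs for Section 2

We repeatedly use a consequence of double counting. If every outcome either meets a set $Z_1$ or contains at least $b$ states of a set $Z_2$, then the capacity is at most $|Z_1|+|Z_2|/b$.

### A.1. Proof of Proposition 3

**Proof** An $(L,m,\theta)$-outcome $B$ has rate at least $\theta/(L+1)$. Taking $B$ itself as the goal proves the first inequality.

By Markov's inequality, an $(L,m,1)$-outcome is reached by its table within $2L$ steps with probability at least $1/2$. Uniformly random actions therefore reach it in that time with probability at least $A^{-2L}/2$. Such a trajectory has at most $2L+1$ states. Any list as in Definition 2 thus satisfies $kA^{-2L}/2\le r(2L+1)$.

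In a deterministic MDP an episode is a fixed path, so every outcome meets $\mathcal S_L$. Conversely, shortest paths make each state of $\mathcal S_L$ an outcome when $m\ge L+1$. ■

For Remark 4, the MDP in Proposition 2 of Lim and Auer has $n$ equally likely chains of $L-1$ states. An outcome that avoids the start and the goal contains at least $n\theta/(L+1)$ chain states. So the capacity is at most $2+L^2/\theta$.

### A.2. Proof of Proposition 5

**Proof** Let $B$ be an $(L,m,1)$-outcome of $\mathcal M$, and let $a\ne\mathrm{RESET}$. Obtain $\mathcal M'$ by making $a$ lead from every state of $B$ to a new state $g$. The table that reaches $B$ is unaffected, so $g$ is $(L+1,m+1)$-reachable in $\mathcal M'$. In $\mathcal M'$, the learner therefore plays $a$ in $B$ with probability at least $3/4$.

The two MDPs behave identically until this happens, so the same holds in $\mathcal M$. With probability at least $1/2$ it happens within the first $T$ steps.

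Sum over a list of $k$ outcomes and over the $A-1$ actions. If each state occurs at most $r$ times in the list, each step is counted at most $r$ times. Hence $k(A-1)/2\le rT$. ■

### A.3. Proof of Proposition 6

**Proof** Let $k=2^D$ and $n=\lfloor m/2\rfloor$. In $s_0$, each non-RESET action leads with probability $1/\ell$ to the root of a binary tree of depth $D$, and otherwise stays in $s_0$. In the tree, one action moves left and the other non-RESET actions move right. Put $\lambda=\ell+D+2$. Both choices of $\lambda$ below give $\ell\ge L/4\ge1$ when $c$ is small. Consider a learner that stops within $T$ steps and is correct with probability $3/4$ on every member of the family.

*Goal sets.* Call the $N=k(A-1)$ pairs of a leaf and a non-RESET action *arms*. Let $\beta=100\varepsilon$ and $\lambda=(L+1)(1+0.9\beta)/2$. Arm $i$ has a parameter $u^i\in\{\pm1\}^n$. It leads to the state $(j,b)\in[n]\times\{\pm1\}$ with probability $(1+\beta bu^i_j)/(2n)$. From these $2n$ states all actions lead to $s_0$.

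Let $G$ be a subset of these states. Counting the steps before and after each pull, Wald's identity gives, for any policy,

$$\tau(G|\pi)+1\ge\lambda\,\mathrm E[\text{number of pulls until }G\text{ is reached}].\tag{3}$$

A pull hits $G$ with probability at most $|G|/n$. So a $(2L,m,\varepsilon)$-outcome consisting of these states has size at least $n\varepsilon/4$. There are $2k$ other states, and hence $C(2L,m,\varepsilon)\le2k+8/\varepsilon\le10k$.

For $v\in\{\pm1\}^n$, let $G_v=\{(j,v_j):j\in[n]\}$. Arm $i$ hits $G_v$ with probability $(1+\beta\langle u^i,v\rangle/n)/2$. If $v$ is within Hamming distance $n/20$ of $u^i$, then pulling arm $i$ repeatedly shows that $G_v$ is $(L,m)$-reachable.

Draw the $u^i$ independently and uniformly. With probability at least $1-N^2e^{-n/200}\ge3/4$, all pairwise inner products are at most $n/10$. Assume this, and let $v$ be within distance $n/20$ of $u^i$. Every other arm then has inner product at most $n/5$ with $v$.

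Suppose a policy for $G_v$ pulls arm $i$ first with probability at most $1/2$. Its first pull succeeds with probability $p_1\le(1+0.6\beta)/2$, and every pull succeeds with probability at most $p_+=(1+\beta)/2$. The expected number of pulls is at least $1+(1-p_1)/p_+$. By (3),

$$\frac{\tau(G_v|\pi)+1}{L+1}\ge\frac{(1+0.9\beta)(1+0.2\beta)}{1+\beta}\ge1+10\varepsilon ,$$

so the policy is not good enough.

Let $F_i$ be the set of $v$ whose output policy pulls arm $i$ first with probability above $1/2$. These sets are disjoint. They depend only on the output, since the parameters have no effect before the first pull. Let $U_i$ consist of the points whose Hamming ball of radius $n/20$ lies in $F_i$. We have shown that $(u^1,\dots,u^N)\in\prod_iU_i$ with probability at least $1/2$.

Distinct sets $U_i$ and $U_{i'}$ are at distance more than $n/20$. Assume they are nonempty, let $\mu$ be the uniform measure, and let $f$ be the distance to $U_i$. The bounded differences inequality gives

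$$\mu(U_i)\mu(U_{i'})e^{\zeta n/20}\le\mathrm Ee^{-\zeta f}\,\mathrm Ee^{\zeta f}\le e^{\zeta^2n/4}\qquad(\zeta>0).$$

With $\zeta=1/10$ we obtain $\mu(U_i)\mu(U_{i'})\le e^{-n/400}$. Pairing the arms gives $\prod_i\mu(U_i)\le e^{-nN/800}$. By Fano's inequality, the mutual information between the parameters and the output is at least $nN/1600-\ln2$.

On the other hand, each pull contributes at most $\beta^2$ to the Kullback–Leibler divergence from the MDP with $\beta=0$. The expected number of pulls is at most $T/\ell$. So the mutual information is at most $\beta^2T/\ell$, and $T=\Omega(mALk/\varepsilon^2)$.

*Single states.* Let $\varepsilon=1/100$ and $\lambda=L$. From leaf $b$, each non-RESET action leads uniformly to one of $n$ states private to $b$. In each private state, one secret non-RESET action leads to a state $g_b$, and the other actions lead to $s_0$. From $g_b$ all actions lead to $s_0$. The secrets are independent and uniform.

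Each $g_b$ is $(L,m)$-reachable. As in (3), an outcome consisting of private states has size at least $n\varepsilon/3$. Hence $C(2L,m,\varepsilon)\le3k+3k/\varepsilon$.

If a policy for $g_b$ succeeds at its first private state with probability $p_1$, its expected time is at least $(2-p_1)L$. A correct policy thus has $p_1\ge0.9$. So the output guesses the secret of an average private state with probability at least $0.9\cdot\frac34=0.675$.

Fix a private state $y$, let $N_y$ count the actions tried there, and put $A'=A-1$. If $N_y\le A'/10$ and the guess is right, then the secret lies in a list of at most $A'/10+1$ actions. This list is determined by the run in which all trials at $y$ fail, so it is independent of the secret. The guess is therefore right with probability at most $0.6+10\,\mathrm E N_y/A'$. Averaging over $y$ gives $T/\ell\ge\sum_y\mathrm EN_y\ge0.0075\,knA'$. ■

### A.4. Proof of Proposition 7

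**Proof** Choose $q,\varepsilon>0$ with $\alpha<1/(1-q)$ and $q(1+\varepsilon)<\theta$. Let $D=\lfloor\sqrt L\rfloor$ and $\ell=L-D-1$. In $s_0$, both non-RESET actions lead to a state $g$ with probability $(1-q)/\ell$, and to the root of a deterministic binary tree of depth $D$ with probability $q/\ell$. Otherwise they stay in $s_0$. One uniformly chosen secret leaf leads to $g$. The other leaves and $g$ lead to $s_0$.

For large $L$, the state $g$ is $(L,L)$-reachable. Any set of tree states has rate at most $q/\ell<\theta/((1+\varepsilon)L+1)$. So every outcome meets $\{s_0,g\}$, and the capacity is at most $2$.

Couple a learner that takes at most $2^{D-1}$ steps with its run in the MDP without a secret leaf. The runs agree with probability at least $1/2$. Let $\xi$ be the probability that the policy output by the latter run visits the secret leaf within $L^2$ steps. Then $\mathrm E\xi\le L^22^{-D}$, so $\xi\le L^{-2}$ with probability $1-o(1)$.

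Without the secret leaf, the time to reach $g$ dominates a geometric variable $Z$ of mean $\ell/(1-q)$. Thus, with probability at least $1/2-o(1)$, the output policy has expected time at least

$$\mathrm E\min\{Z,L^2\}-\xi L^2=(1-o(1))\frac L{1-q}>\alpha L .$$

■

### A.5. Proof of Corollary 9

**Proof** Suppose $\tau(s|\pi)\le L$. For any $p<1$, some finite set $X$ contains the whole trajectory of $\pi$ up to $s$ with probability at least $p$. Restarting $\pi$ whenever it leaves $X$ gives a policy on $X$ with expected time at most $(L+1)/p-1$. The set $\mathcal S_L$ is finite (Lim and Auer, 2012, proof of Proposition 6), so $m^*$ is finite.

The failure probabilities of the runs sum to at most $\delta$. Capacity is nondecreasing in $m$, and the first run with $m\ge m^*$ has $m\le2m^*$. Summing the bounds of Theorem 8 gives the stated number of steps. That run and all later ones provide policies with

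$$\tau(s|\pi_s)\le\frac{(1+\varepsilon)L+1}{1-2\varepsilon}-1\le(1+10\varepsilon)L .$$

■

## Appendix B. Proofs for Section 4

The parameters of Figure 1 satisfy $x\ge m+1$, $t\ge240m$, $h\ge6(L+1)$ and $(h+1)x/\eta\le\eta t$. We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$.

### B.1. Proof of Lemma 11

**Proof** If $s_0\in G$, take the empty table. Otherwise let $X$ be as in Definition 1. Merge all states outside $X\cup G$ into one state whose only action is RESET. This gives a finite shortest path problem with unit costs in which $G$ can be reached from every state. Such a problem has a deterministic stationary policy that is optimal from all states (Bertsekas and Tsitsiklis, 1991). Its non-RESET entries on $X\setminus G$ form a table $\pi$.

Without time-out, this policy has expected time at most $L$ from $s_0$ and at most $L+1$ from any state. Applying Markov's inequality to successive blocks of $\lceil2L+2\rceil$ steps shows that its hitting time exceeds $h$ with probability at most $\eta$.

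Let $p$ be the probability that an episode reaches $G$ within $h$ actions, and let $q$ be the probability that it takes more than $h$ actions. The first episode of either kind is of the second kind with probability $q/(p+q)$, and in that case the hitting time exceeds $h$. Hence $p\ge(1-\eta)(p+q)$.

The success probability without time-out is at most $p+q$, and the time-out does not increase the duration. So the rate with time-out is at least $(1-\eta)\rho^*$. ■

### B.2. Proof of Lemma 12

**Proof** Generate independent variables $Y_{s,a,j}\sim P(\cdot|s,a)$ in advance, and let the $j$-th execution of $(s,a)$ lead to $Y_{s,a,j}$. The logs are prefixes of this array. We prove the lemma for all choices of log lengths at once. A replay requests at most $t+h\le2t$ entries, so we may assume $n_s\le2t$.

*Step 1: a fixed configuration.* Fix a task $(\sigma,G)$, the lengths $n_s$, and an arbitrary subset $O$ of the domain. Suppose that at most $m$ specified entries of $Y$ are *frozen* at given values, while the others keep their independent laws. Write $d=d(\sigma)$ and $\rho=\rho_\sigma(G)$.

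Call a replayed episode *spoiled* if it stalls or reads a frozen entry. Define its *virtual* version by continuing it with auxiliary independent transitions, starting just before the first such event. An unspoiled episode is its own virtual version. No entry is read twice. So, given the earlier episodes, each virtual episode has the law of a true one. Let $D_j$ be its duration and $I_j$ the indicator that it ends in $G$.

Suppose $Z_j\in[0,1]$ has conditional mean $\mu$. Then $\exp\big(\zeta\sum_{j\le k}Z_j-(\zeta+\zeta^2)k\mu\big)$ is a supermartingale for $\zeta=\pm\eta$. We apply this to $D_j/(h+1)$ and to $I_j$. Except with probability $4e^{-x}$,

$$\Big|\sum_{j\le K}D_j-Kd\Big|\le\eta Kd+\eta t,\qquad\Big|\sum_{j\le K}I_j-Kd\rho\Big|\le\eta Kd\rho+\frac x\eta.\tag{4}$$

The duration $D_j$ can exceed the charge only if episode $j$ reads a frozen entry. Therefore $\sum_jD_j\le t+(m+1)(h+1)\le(1+\eta)t$, and (4) gives

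$$Kd\le\tfrac32t.\tag{5}$$

In a clean replay, at most $x/\eta+m$ episodes are spoiled. Then $|\sum_jD_j-t|\le2\eta t$ and $|\sum_jI_j-t\hat\rho_\sigma(G)|\le2x/\eta$. By (4) and (5), we get $|Kd-t|\le\frac92\eta t$ and

$$|\hat\rho_\sigma(G)-\rho|\le6\eta\rho+\frac{3x}{\eta t}\le6\eta\rho+\tfrac12\eta\rho^*.\tag{6}$$

Next, let $V$ and $w$ belong to $(\sigma,O)$, and follow the replay event by event. Put $\phi=\gamma^iV(s)$ when the current episode is in $s$ after $i$ actions, and $\phi=0$ between episodes. Let $W$ be the number of stalls in $O$ so far, plus the sum of $w(s)$ over all reads so far, where $s$ is the state of the read. Let $k$ count the episodes begun and $F$ the frozen entries read. We claim that

$$M=(1+\phi)\exp\big(W/8-kV(s_0)-F\big)$$

is a supermartingale. Reads and stalls occur only for $i<h$, where $\gamma^i\ge1/4$. There are five cases.

- Beginning an episode multiplies $M$ by $(1+V(s_0))e^{-V(s_0)}\le1$.
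- Reading an unfrozen entry in $s$ lowers the expectation of $\phi$ by $\gamma^iw(s)\ge w(s)/4$. Since $1+\phi\le2$, the expected factor is at most $(1-w(s)/8)e^{w(s)/8}\le1$.
- Reading a frozen entry multiplies $M$ by at most $2e^{1/8-1}<1$.
- A stall in $O$ has $\phi\ge1/4$, so it multiplies $M$ by at most $\frac45e^{1/8}<1$.
- Any other end of an episode only sets $\phi$ to zero.

Hence, except with probability $e^{-x}$, the final value of $W$ satisfies

$$W\le8\big(KV(s_0)+m+x\big)\le8KV(s_0)+16x.\tag{7}$$

If $O$ is the set of states where stalls occur, all logs in $O$ are read completely. In that case $W=z+\sum_{s\in O}n_sw(s)$.

*Step 2: describable configurations.* A *link* from a pair $(s,a)$ points either to the state $Y_{s,a,j}$ or to the $j$-th most likely successor of $(s,a)$, for some $j\le t^3$. Ties are broken in a fixed way.

A *code* describes at most $m$ distinct states $y_1=s_0,y_2,\dots$. Each index carries a label. The label is either "goal", or it consists of an action, a log length, and a bit for membership in $O$. Each index after the first also specifies an earlier index that carries an action, and a link from the corresponding pair.

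There are at most $6At$ labels and $2t^3$ links. So there are at most $m(12Amt^4)^m\le(At^5)^m/10$ codes.

Fix a code and a list of distinct states. If the code can produce this list, then the event that it does so prescribes the values of at most $m$ specified entries of $Y$. Conditioning on this event puts us in the situation of Step 1. Averaging over lists, the configuration produced by the code violates the conclusions (5)–(7) with probability at most $5e^{-x}$. By the choice of $x$, all codes satisfy them with probability at least $1-\delta/2$.

*Step 3: arbitrary tasks.* Let $(\sigma,G)$ be any task. If $s_0\notin X\cup G$, every episode ends at once and the lemma is trivial. Otherwise, define the *core* as the set of states of $X\cup G$ that can be reached from $s_0$ by following links from pairs $(s,\sigma(s))$ with $s\in X$. Let $(\bar\sigma,\bar G)$ be the restriction of the task to its core.

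The replay of $\sigma$ enters no state of $X\cup G$ outside the core. It therefore equals the replay of $\bar\sigma$, and $\hat\rho_\sigma(G)=\hat\rho_{\bar\sigma}(\bar G)$. The restricted task has a code, together with its log lengths and its set of stall states. So (5)–(7) apply to it, and (7) is part 3 of the lemma.

A state of $X\cup G$ outside the core has probability at most $t^{-3}$ from each pair of $\bar\sigma$. A true episode thus enters such a state with probability at most $hm/t^3$. Consequently

$$0\le d(\sigma)-d(\bar\sigma)\le\frac{h^2m}{t^3}\le\frac13,\qquad|\rho_\sigma(G)-\rho_{\bar\sigma}(\bar G)|\le\frac{2h^2m}{t^3}\le\frac{\eta\rho^*}4 .$$

Since $d(\bar\sigma)\ge1$, the first bound and (5) give part 1. The second bound and (6) give an error of at most $6\eta\rho_\sigma(G)+\eta\rho^*$, which proves part 2. ■

### B.3. Proof of Lemma 13

**Proof** Imagine that the episodes of the round continue indefinitely. The random time-out is geometric with mean $h$. By Jensen's inequality, an episode has expected duration at most $d(\pi)$. By Markov's inequality, the first $K'$ episodes fit into $t'$ steps with probability at least $7/8$.

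Fix $\bar\sigma$ and $O$. Within one episode, let $\psi$ be the potential of the current state, with $\psi=0$ after abandonment. Let $W$ be the sum of $w(s)$ over the actions of $\pi$ taken so far.

An action in $s$ lowers the expectation of $\psi$ by at most $w(s)$. On the domain of $\bar\sigma$ this is the definition of $w$, and elsewhere $\psi=0$. Since

$$1-\psi/2+w(s)/2\le(1-\psi/2)\,e^{w(s)},$$

the process $(1-\psi/2)e^{-W}$ is a bounded supermartingale. At the end of the episode $\psi=0$, so

$$\mathrm Ee^{-W}\le1-V(s_0)/2\le e^{-V(s_0)/2}.$$

The episodes are independent. The sum of $W$ over the first $K'$ of them is therefore below $K'V(s_0)/2-x$ with probability at most $e^{-x}$. There are at most $3^m$ choices of $(\bar\sigma,O)$, and $3^me^{-x}\le1/8$. So (2) holds for all of them with probability at least $3/4$. ■
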